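# Exponential Mechanisms Are Complete for Concentrated Differential Privacy, and the Value of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive composition of exponential mechanisms satisfies zero-concentrated differential privacy (zCDP). We prove a converse. Every $\rho$-zCDP mechanism on at most $n$ records is within total variation distance $\beta$ of a post-processed composition of exponential mechanisms with $O(\log n)$ rounds of adaptivity and total zCDP cost $O((\rho\log^2(n/\beta))^{2/3})$, provided $\rho\log^2(n/\beta)\le1$. The bound does not depend on the data universe or the outcome space. At a constant privacy level, composition therefore produces all of concentrated privacy up to logarithmic factors.

We also determine, to within half a round, how much adaptivity is needed. With a constant budget, $r$ rounds simulate every $\rho$-zCDP mechanism for $\rho=\tilde\Omega(n^{-2/(r+1)})$, and fail to do so for some $\rho=\tilde O(n^{-2/(r+3/2)})$. In particular, each additional round gives a polynomial saving in sample size in the central model.

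## 1 Introduction

Private algorithms are usually assembled from simple parts and certified by a composition theorem. Advanced composition [DRV10] showed that the privacy parameters of pure differentially private (DP) mechanisms essentially add in squares. Concentrated DP [DR16, BS16] turned this behavior into a definition. Dong, Durfee and Rogers [DDR19] found the optimal composition bound for exponential mechanisms [MT07], using the bounded range property of [DR19]. In terms of zCDP, an exponential mechanism with parameter $\varepsilon$ costs at most $\varepsilon^2/8$ [CR21], and the exact cost is given in [HM25].

Part of the interest of these bounds is their generality. As [DDR19] recall, every pure DP mechanism is an exponential mechanism, up to a factor of two in $\varepsilon$. No such description is known for zCDP. Some zCDP algorithms add Gaussian noise to a nonlinear statistic of small $\ell_2$ sensitivity. Others run long chains of analyses on different subpopulations, or keep a separate budget for each person [FZ21]. Their privacy does not follow from adding up the squared parameters of pure steps. This leads to our main question: **does adaptive composition of exponential mechanisms generate all of concentrated differential privacy?**

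A second question concerns adaptivity. The authors of [DDR19] distinguish a *dashboard*, whose mechanisms are fixed in advance, from an *API*, whose mechanisms depend on earlier answers. They prove that an API can have strictly larger privacy loss. What does this loss buy? Interaction is known to matter in the local model [JMNR19], but in the central model each mechanism already sees the whole dataset. The separations of [BSU17] do not answer the question, because they rely on hiding future queries from the algorithm. Our algorithms know the entire task in advance.

The closest earlier results concern particular tasks or lose polynomial factors. Bun and Steinke [BS16] convert zCDP algorithms for mean estimation into pure DP algorithms with quadratically more data. Bun et al. [B+23] use correlated sampling to make private statistical algorithms replicable, again with quadratically more data. Answering a question of Steinke [S25], Leeman and Manurangsi [LM25] solve private selection almost optimally by adaptive Gaussian noise addition. They privately choose a random subinstance whose winner has a large gap, and then read that winner one bit at a time. We build on this idea. To our knowledge, neither a converse to composition for general zCDP mechanisms nor a round hierarchy for compositions of arbitrary pure DP mechanisms has appeared before.

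### 1.1 Our contributions

Formal statements are in Section 3.

1. We simulate the whole output distribution of any zCDP mechanism, on every dataset, by $O(\log n)$ rounds of exponential mechanisms. A constant budget suffices when $\rho\le c/\log^2 n$ and the error is inverse polynomial.
2. We give a simulation for every number $r$ of rounds, at the price of an additional factor $n^{2/(r+1)}$ in $\rho$.
3. We show that this exponent cannot be lowered below $2/(r+3/2)$. The hard task consists of $r+1$ batches of $m$ counting queries. For fixed $r$, it is solved in $r+1$ rounds with $\tilde O(\sqrt m)$ records, while $r$ rounds need $\tilde\Omega(m^{1/2+1/(2r+1)})$.

The simulation is information theoretic and is not computationally efficient. For very small $\rho$, its cost scales as $\rho^{2/3}$ rather than $\rho$.

## 2 Preliminaries

A dataset is a finite multiset of records from a countable universe, and $\mathcal X_n$ is the set of datasets with at most $n\ge2$ records. The distance $d(x,x')$ is the number of additions and deletions needed to turn $x$ into $x'$. Neighbors are at distance one. Note that
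$$d(x,x')=d(x,x\cap x')+d(x\cap x',x').$$
Outcome spaces are standard Borel. The letters $c,C$ denote positive absolute constants.

**Definition 2.1** ([BS16]). A mechanism $M$ is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(M(x)\|M(x'))\le\alpha\rho$ for all neighbors $x,x'$ and all $\alpha>1$.

The laws $M(x)$ are then mutually absolutely continuous. We write $p_x$ for a positive density of $M(x)$ with respect to $\nu:=M(\emptyset)$. Group privacy [BS16] states that for $d=d(x,x')$ and $\alpha>0$,
$$\mathbb E_{y\sim M(x)}\big[(p_x(y)/p_{x'}(y))^\alpha\big]\le e^{\alpha(\alpha+1)\rho d^2}.\tag{1}$$
By Markov's inequality, for all $t>0$,
$$\Pr_{y\sim M(x)}\big[\ln(p_x(y)/p_{x'}(y))>\rho d^2+2d\sqrt{\rho t}\big]\le e^{-t}.\tag{2}$$

**Definition 2.2** ([MT07, DR19]). Let $u(x,y)$ be a score of sensitivity one in $x$. The exponential mechanism with parameter $\varepsilon$ outputs $y$ with probability proportional to $e^{\varepsilon u(x,y)/2}$. A mechanism is $\varepsilon$-bounded range (BR) if, for each pair of neighbors, its log-likelihood ratio lies in an interval of length $\varepsilon$.

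The exponential mechanism is $\varepsilon$-BR. Every $\varepsilon$-BR mechanism is $\varepsilon$-DP, and every $\varepsilon$-DP mechanism is $2\varepsilon$-BR [DR19]. Every $\varepsilon$-BR mechanism is $\varepsilon^2/8$-zCDP [CR21].

### 2.1 Composition in rounds

**Definition 2.3.** An *$r$-round composition with budget $\gamma$* starts from a public random seed $\tau_0$ that is independent of the data. In round $t$, it uses the transcript $\tau_{t-1}$ to choose finitely many mechanisms, the $i$-th of which is $\varepsilon_{t,i}$-BR. It runs them on the dataset with independent coins, and appends the outcomes to form $\tau_t$. Every transcript must satisfy
$$\sum_{t,i}\varepsilon_{t,i}^2/8\le\gamma.$$
The output is a function of $\tau_r$.

A dashboard is the case $r=1$. The entire transcript is $\gamma$-zCDP, even when the parameters are chosen adaptively [FZ21]. Thus (1) holds with $\rho=\gamma$ for each $\tau_t$. It also holds for any collection of outcomes from one round, given the earlier transcript.

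A composition *$\beta$-simulates* $M$ if, for every $x\in\mathcal X_n$, its output is within total variation distance $\beta$ of $M(x)$.

## 3 Overview of results and techniques

### 3.1 A converse to composition

**Theorem 1.** *Let $M$ be $\rho$-zCDP on $\mathcal X_n$, where $\rho>0$. Let $r\ge1$, $\beta\in(0,1/2)$ and $L=\ln(n/\beta)$, and suppose that*
$$\kappa:=\rho\,n^{2/(r+1)}L^2\le1.$$
*Then $M$ is $\beta$-simulated by an $r$-round composition of exponential mechanisms with budget $C\kappa^{2/3}$. All privacy parameters are fixed in advance. The first round contains one mechanism, and every later mechanism has two outcomes.*

For $r=\lceil\log_2n\rceil$, the factor $n^{2/(r+1)}$ is at most $4$.

The seed is a public list of candidate outputs, each carrying a random binary label. The composition settles on a candidate whose value has law $M(x)$ and reveals longer and longer prefixes of its label. Two facts drive the construction.

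* A prefix of about $\rho R^2$ bits identifies the candidate from *every* dataset obtained by deleting at most $R$ records of $x$.
* Any $b$-bit value that survives $R$ deletions can be released in one round at cost $O(b/R^2)$.

Once the prefix for radius $R$ is public, the rest of the label survives $R$ deletions. We can then buy the prefix for radius $2R$ at cost $O(\rho)$, because the quadratic growth in group privacy cancels the quadratic saving from composition. After $\log_2 n$ doublings the candidate is identified from the empty dataset, so it is public.

Covering all possible deletions adds about $R^{3/2}\sqrt{\rho\ln n}$ bits to the prefix. This term dominates at small radii and is the source of the exponent $2/3$.

If we accept a polynomial dependence on $1/\beta$, even simpler primitives suffice.

**Corollary 3.1.** *If $\xi:=\rho L/\beta^2\le c$, then $M$ is $\beta$-simulated by $\lceil\log_2n\rceil$ rounds of two-outcome exponential mechanisms with budget $CL\xi^{2/3}$. One may instead use only Laplace noise, or only Gaussian noise, added to real-valued queries of sensitivity one.*

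### 3.2 The value of each round

We use the following pointer chasing task. Let $\Sigma=\{-1,1\}^m$. For $1\le j\le r+1$, the *nodes of level $j$* are the strings in $\Sigma^{j-1}$. A record assigns a vector in $\{-1,0,1\}^m$ to every node, and $x(v)$ is the sum of the vectors that the records of $x$ assign to $v$. A path $y\in\Sigma^{r+1}$ is *valid* for $x\in\mathcal X_n$ if
$$y_{j,i}\cdot x(y_{<j})_i\ge-n/16\qquad\text{for all }j,i.$$
In words, the algorithm must report the signs of $m$ counts, where either sign is allowed for a count near zero. Its answer determines the next $m$ counts.

With $r+1$ rounds, we can choose each sign by an exponential mechanism with score $y_{j,i}\,x(y_{<j})_i$ and parameter $(16/n)\ln(4(r+1)m)$. The path is valid with probability at least $3/4$, and the budget is
$$32(r+1)m\ln^2(4(r+1)m)/n^2.\tag{3}$$

**Theorem 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. If an $r$-round composition with budget $\gamma\le1$ outputs a valid path with probability at least $1/2$ on every $x\in\mathcal X_n$, then*
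$$\max\big\{1,\;n\sqrt{\gamma/m}\big\}\ \ge\ c_0\,(m/\ln n)^{1/(2r+1)}.$$

The mechanisms here are arbitrary, and may inspect every record at every node. What limits a round is that its outcomes can be recombined. Run each of its mechanisms several times and arrange the results in a table. Choosing one entry from each row produces many different transcripts from a bounded amount of information. Each successful transcript carries a fingerprint of the data at the node it visits, so the transcripts can visit only a few distinct nodes. This makes the preceding answer predictable, which lets us remove one round and one level together.

Let $\rho_r(n)$ be the supremum of those $\rho$ for which every $\rho$-zCDP mechanism on $\mathcal X_n$, over every universe, is $\frac14$-simulated in $r$ rounds with budget $1$.

**Corollary 3.2.** *For $1\le r\le c\ln n$,*
$$\frac{c\,n^{-2/(r+1)}}{\ln^2n}\ \le\ \rho_r(n)\ \le\ C\,n^{-2/(r+3/2)}\ln^4n.$$

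For fixed $r$, the ratio $\rho_{r+1}(n)/\rho_r(n)$ therefore grows polynomially in $n$. Also, a general simulation with polylogarithmic overhead needs $\Omega(\log n/\log\log n)$ rounds. Both corollaries are proved in Appendix A.

## 4 Simulation by exponential mechanisms

For an integer $R\ge1$, let $\mathcal D_R(x)$ be the set of datasets obtained from $x$ by deleting at most $R$ records. Then $|\mathcal D_R(x)|\le(n+1)^R$, whatever the size of the universe. The use of deletions to avoid dependence on the universe follows [KL21, G+23].

### 4.1 Releasing a stable value

The first lemma is a version of the distance to instability method [TS13].

**Lemma 4.1.** *Let $f:\mathcal X_n\to\{0,1\}^b$ be any function. There is a single round of two-outcome exponential mechanisms, with budget $100b/R^2$, that recovers $f(x)$ with probability at least $1-e^{-b}$ whenever $f$ is constant on $\mathcal D_R(x)$.*

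*Proof.* Call such a dataset $x$ stable. If two stable datasets are at distance at most $R$, then their intersection lies in both deletion neighborhoods, so they have the same value.

By the Gilbert–Varshamov bound, there is a code $E:\{0,1\}^b\to\{0,1\}^{8b}$ with minimum distance greater than $2b$. Let $S_{i,a}$ be the set of stable datasets $z$ with $E(f(z))_i=a$. For each $i$, select $a\in\{0,1\}$ by the exponential mechanism with parameter $10/R$ and score
$$u_i(x,a)=-\min\{R,\,d(x,S_{i,a})\}.$$
This score has sensitivity one on all datasets. The budget is $8b\,(10/R)^2/8=100b/R^2$.

At a stable $x$, the correct bit has score $0$ and the other has score $-R$. Each bit is therefore wrong with probability at most $e^{-5}$, independently. Nearest codeword decoding fails with probability at most $\binom{8b}{b}e^{-5b}\le(8e^{-4})^b\le e^{-b}$. ∎

### 4.2 Candidates and their labels

Fix $x$ and $R$. Let $p^+$ and $p^-$ be the pointwise maximum and minimum of $p_z$ over $z\in\mathcal D_R(x)$, and define
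$$\lambda(R):=2\rho R^2+2\sqrt{\rho R^3\ln(n+1)}.$$

**Lemma 4.2.** *Both $\int p^+\,d\nu$ and $\int p_x^2/p^-\,d\nu$ are at most $e^{\lambda(R)}$.*

*Proof.* The integrals are the expectations under $M(x)$ of $\max_z p_z/p_x$ and $\max_z p_x/p_z$. Put $s=\rho R^2$ and $t=R\ln(n+1)$. For $\alpha>1$, each individual ratio has $\alpha$-th moment at most $e^{\alpha(\alpha+1)s}$, by (1). Bounding the maximum by the $\ell_\alpha$ norm and applying Jensen's inequality gives the bound $e^{t/\alpha+(\alpha+1)s}$. Take $\alpha=1+\sqrt{t/s}$. ∎

Our seed combines the Poisson functional representation [LE18] with random binning [SW73]. It is a Poisson process of *candidates* $\omega=(y_\omega,t_\omega,h_\omega)$ on $\mathcal Y\times(0,\infty)\times\{0,1\}^{\mathbb N}$, where $\mathcal Y$ is the outcome space of $M$. Its intensity is $\nu\times\mathrm{Lebesgue}\times\mathrm{uniform}$. We call $h_\omega$ the *label* of $\omega$. A dataset $z$ ranks the candidates by
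$$T_\omega(z):=t_\omega/p_z(y_\omega).$$

For a finite string $w$, let $\omega(z,w)$ be the candidate minimizing $T_\omega(z)$ among those whose labels begin with $w$, and let $T(z,w)$ be the minimum. Almost surely these are well defined for all $z$ and $w$.

By the mapping theorem, the points $(y_\omega,T_\omega(z),h_\omega)$ form a Poisson process with intensity $M(z)\times\mathrm{Lebesgue}\times\mathrm{uniform}$. This gives the following.

**Fact 1.** *Fix $z$ and $b$. The values $y_{\omega(z,w)}$, for $w\in\{0,1\}^b$, have law $M(z)$ and are independent of the family $(T(z,w))_w$. The variable $\min_wT(z,w)$ is exponential with mean one.*

**Lemma 4.3.** *Fix $x$, $R$, $b$ and $\Theta>0$. Except with probability $2^{-b}\Theta^2e^{2\lambda(R)}$, the following holds. If $T_\omega(x)\le\Theta$ and $w$ consists of the first $b$ bits of $h_\omega$, then $\omega(z,w)=\omega$ for every $z\in\mathcal D_R(x)$.*

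*Proof.* If the conclusion fails, there are distinct candidates $\omega,\omega'$ whose labels share their first $b$ bits, such that
$$t_\omega\le\Theta p_x(y_\omega)\qquad\text{and}\qquad t_{\omega'}\le t_\omega\,p^+(y_{\omega'})/p^-(y_\omega).$$
The expected number of such ordered pairs is
$$2^{-b}\int\!\!\int_0^{\Theta p_x(y)}\frac{t}{p^-(y)}\,dt\,d\nu(y)\int p^+d\nu=\frac{2^{-b}\Theta^2}{2}\int\frac{p_x^2}{p^-}\,d\nu\int p^+d\nu.$$
Apply Lemma 4.2. ∎

### 4.3 The first round

Let $\eta\le1/4$, and let $R_1\le\dots\le R_r$ be positive integers to be chosen later. Set
$$b_t=\lceil6\lambda(R_t)+12\ln(1/\eta)\rceil,\qquad\Theta=\eta^{-1}(2^{b_1}/\eta)^{1/4}.\tag{4}$$
For $R=R_t$ and $b=b_t$, the failure probability in Lemma 4.3 is then at most
$$2^{-b_t/2}\eta^{-5/2}e^{2\lambda(R_t)}\le\eta.\tag{5}$$

For $w\in\{0,1\}^{b_1}$, let $g(z,w)$ be $\ln T(z,w)$ clipped to the interval $[\ln(1/\eta),\ln\Theta]$. This interval has length at most $b_1$. Consider an *ideal* prefix $w^*$, drawn with probability proportional to $e^{-4g(x,w)}$, and put $\omega^*=\omega(x,w^*)$. Selecting Poisson points by a power of their arrival times also appears in [LCOL24].

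**Lemma 4.4.** *The value $y_{\omega^*}$ has law $M(x)$, and $T_{\omega^*}(x)\le\Theta$ except with probability $2\eta$. Moreover, the seed determines an exponential mechanism with parameter $16b_1/R_1$ that, for every $x\in\mathcal X_n$, can be coupled to output $w^*$ except with probability $\eta$.*

*Proof.* The law of $w^*$ depends on the seed only through $(T(x,w))_w$, so Fact 1 gives the first claim.

Except with probability $e^{-1/\eta}\le\eta$, some $w$ has $T(x,w)\le1/\eta$. In that case, the strings with $T(x,w)>\Theta$ have total selection probability at most $2^{b_1}(\eta\Theta)^{-4}=\eta$. This is the second claim.

The function $g$ need not have small sensitivity, so we replace it by a Lipschitz extension. Let $\sigma=2b_1/R_1$. Call $z$ *regular for $w$* if
$$|g(z,w)-g(z',w)|\le\sigma\,d(z,z')\qquad\text{for all }z'\subseteq z.$$
The empty dataset is regular. Comparing two regular datasets through their intersection shows that $g(\cdot,w)$ is $\sigma$-Lipschitz on the regular datasets. Hence the McShane extension
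$$\hat g(z,w)=\inf_{z'\text{ regular for }w}\{g(z',w)+\sigma d(z,z')\}$$
is $\sigma$-Lipschitz everywhere and agrees with $g$ on regular datasets. Selection with probability proportional to $e^{-4\hat g(x,w)}$ is an exponential mechanism with parameter $8\sigma=16b_1/R_1$. It remains to show that $x$ is regular for all $w$, except with probability $\eta$.

By the clipping, only subsets in $\mathcal D_{R_1}(x)$ can violate regularity. For any $z,z'$, let $y=y_{\omega(z,w)}$, which has law $M(z)$. Then
$$T(z',w)\le T(z,w)\,p_z(y)/p_{z'}(y).$$
Let $t=R_1\ln(n+1)+b_1$. Since $2\sqrt{\rho R_1^2b_1}\le\rho R_1^2+b_1$, we have
$$\rho R_1+2\sqrt{\rho t}\le(\lambda(R_1)+b_1)/R_1\le\sigma.$$
So if $d(z,z')\le R_1$, inequality (2) shows that $g(z',w)-g(z,w)>\sigma d(z,z')$ with probability at most $e^{-t}$. A union bound over $w$, the subsets in $\mathcal D_{R_1}(x)$ and both directions gives failure probability at most $2\cdot2^{b_1}e^{-b_1}\le\eta$. ∎

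### 4.4 Growing the prefix

*Proof of Theorem 1.* If $r>\lceil\log_2n\rceil$, use only $\lceil\log_2n\rceil$ rounds, which multiplies $\kappa$ by at most $4$. We may thus assume $r\le\lceil\log_2n\rceil$ and $\kappa\le4$. Set
$$K=\lceil n^{1/(r+1)}\rceil,\qquad A=\lceil L\kappa^{-1/3}\rceil,\qquad R_t=AK^{t+1},\qquad\eta=\frac{\beta}{2r+2},$$
and define $b_t$ and $\Theta$ by (4). Note that $R_r\ge n$. The composition is as follows.

1. In the first round, draw $w_1\in\{0,1\}^{b_1}$ with the mechanism of Lemma 4.4.
2. In round $t+1$, for $1\le t<r$, apply Lemma 4.1 with radius $R_t$ to the function
$$f_t(z)=\text{the first }b_{t+1}\text{ bits of the label of }\omega(z,w_t).$$
Call the decoded string $w_{t+1}$.
3. Output $y_{\omega(\emptyset,w_r)}$.

The function $f_t$ is determined by the seed and $w_t$, and the last step does not use the data. So this is an $r$-round composition.

**Accuracy.** Fix $x$. By Lemma 4.4 and (5), except with probability $(r+3)\eta$, we have $w_1=w^*$, we have $T_{\omega^*}(x)\le\Theta$, and the conclusion of Lemma 4.3 holds for every pair $(R_t,b_t)$.

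On this event, suppose that $w_t$ is a prefix of the label of $\omega^*$, as it is for $t=1$. Then $\omega(z,w_t)=\omega^*$ for all $z\in\mathcal D_{R_t}(x)$, so $f_t$ is constant there. By Lemma 4.1, the string $w_{t+1}$ is again a prefix of that label, except with probability $e^{-b_{t+1}}\le\eta$.

Finally $\emptyset\in\mathcal D_{R_r}(x)$, so the output equals $y_{\omega^*}$ except with total probability $(2r+2)\eta=\beta$. This value has law $M(x)$.

**Budget.** We have $b_t=O\big(\rho R_t^2+\sqrt{\rho LR_t^3}+L\big)$ and $\rho K^2\le4\kappa/L^2$. Also, $A$ is within a constant factor of $L\kappa^{-1/3}$. The parameter of the first mechanism is therefore
$$\frac{16b_1}{R_1}=O\Big(\rho K^2A+\sqrt{\rho K^2AL}+\frac LA\Big)=O(\kappa^{1/3}).$$
Since $R_t\ge AK$, each later round costs
$$\frac{100b_{t+1}}{R_t^2}=O\Big(\rho K^2+\sqrt{\frac{\rho K^2L}{A}}+\frac{L}{A^2}\Big)=O\Big(\frac{\kappa^{2/3}}{L}\Big).$$
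There are $O(L)$ rounds, so the total is $O(\kappa^{2/3})$. ∎

## 5 A round hierarchy

This section proves Theorem 2. We reset the notation of Section 4. Fix a composition as in the theorem, and define
$$K=\max\{1,n\sqrt{\gamma/m}\},\qquad g=\lceil400K\rceil,\qquad\eta=\frac1{16rn^{r+1}},$$
$$k=\lceil8n^2e^{576K}\rceil,\qquad N=8(k+1)n^2,\qquad\Lambda=\ln(enN/\eta).$$
Thus $\Lambda=O(Kr\ln n)$. For $1\le j\le r+1$, put
$$q_j=\min\{n,g^{r+1-j}\},\qquad s_j=\lfloor n/q_j\rfloor,\qquad\Phi_j=\frac{m}{450\,g^{2(r+1-j)}}.$$

Suppose the conclusion of the theorem fails, so that $m>(K/c_0)^{2r+1}\ln n$. Since $g\le401K$, a sufficiently small $c_0$ gives the first of the following relations:
$$\Phi_1\ge100\Lambda,\qquad\Phi_{j+1}=g^2\Phi_j,\qquad\gamma s_j^2\le450K^2\Phi_j.\tag{6}$$
The third follows from $\gamma n^2\le K^2m$ when $q_j<n$, and from $\gamma\le1\le\Phi_j$ when $q_j=n$. We will derive a contradiction.

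### 5.1 The hard distribution

There are $n$ records. For each level $j$, split the first $q_js_j\ge n/2$ records into $q_j$ groups of size $s_j$. Deeper levels thus have larger groups.

Independently for each node of level $j$ and each coordinate, draw a uniform bias in $[-1,1]$. Then draw $q_j$ independent signs with that mean, one for each group. Every record receives the sign of its group, and the leftover records receive $0$.

The *block* $X_{j,a}$ consists of the signs of group $a$ at all nodes of level $j$. Let $X$ be the array of all blocks, which we also regard as a dataset. Let $X^{j,a}$ be $X$ with the block $X_{j,a}$ set to zero. Overwriting a block of level $j$ moves the dataset by at most $2s_j$.

For a node $v$ of level $j$ and $y\in\Sigma$, put $e_a=\sum_{b\ne a}X_{j,b}(v)/(q_j+1)$. We say that $(v,y)$ *traces* $a$ if
$$\langle y-e_a/2,\ X_{j,a}(v)-e_a\rangle\ge\frac{m}{10q_j}.$$
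The next lemma is a pointwise form of the fingerprinting lemma [BUV14, BSU17]. Its proof is in Appendix B.

**Lemma 5.1.**

1. *If $y$ is a valid path, then for each $j$ the pair $(y_{<j},y_j)$ traces some $a\le q_j$.*
2. *Given $X^{j,a}$, the vectors $X_{j,a}(v)$ are independent across the nodes $v$ of level $j$, and each fixed pair $(v,y)$ traces $a$ with probability at most $e^{-\Phi_j}$.*

### 5.2 Eliminating a round

Run the composition on $X$. Let $Y$ be its output, and let $\mathcal V$ be the event that $Y$ is valid. Set $\eta_j=4\eta(r+1-j)n^{r+1-j}$.

**Definition 5.1.** Level $j$ is *predictable* if, for every $a\le q_j$, there is a randomized map $Q_{j,a}$ into $\Sigma^j$ such that $\hat Y=Q_{j,a}(X^{j,a},\tau_{j-1})$ satisfies
$$\Pr[\mathcal V,\ (X,\tau_{j-1},Y_{\le j})\in E]\le e^\Lambda\Pr[(X,\tau_{j-1},\hat Y)\in E]+\eta_j\tag{7}$$
for all measurable sets $E$.

By integrating over level sets, (7) extends from indicators to functions with values in $[0,1]$. Level $r+1$ is predictable, because $Y$ is a function of $\tau_r$.

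**Lemma 5.2.** *For $1\le j\le r$, if level $j+1$ is predictable, then so is level $j$.*

*Proof.* Fix a block $U=X_{j,a'}$, for which we must construct $Q_{j,a'}$. Write
$$S=X^{j,a'},\qquad\tau=\tau_{j-1},\qquad\Phi=\Phi_{j+1}.$$
For an array $z$ and $a\le q_{j+1}$, abbreviate $z^{j+1,a}$ to $z^a$.

**Step 1: a table of outcomes.** Call a mechanism of round $j$ *large* if its parameter exceeds $\theta=256\gamma s_{j+1}/\Phi$, and *small* otherwise. Let $W$ be the outcomes of the large mechanisms and $Z=(Z_i)$ those of the small mechanisms $M_i$. Thus $\tau_j=(\tau,Z,W)$.

The large parameters sum to at most $8\gamma/\theta$. By pure group privacy, given $\tau$,
$$\text{the density of }W\text{ on }X\text{ is at most }e^{\Phi/16}\text{ times its density on }X^a.\tag{8}$$

For a small mechanism, let $h_i$ be the density of $M_i(X)$ with respect to $M_i(S)$, and let $d_i=D_2(M_i(X)\|M_i(S))$. Its zCDP guarantee gives $d_i\le\varepsilon_i^2s_j^2$. Its pure DP guarantee and (6) give
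$$d_i\le2\theta s_j\le512\cdot450K^2/g\le576K.$$
Using $e^d-1\le de^d$, we obtain
$$\sum_i(e^{d_i}-1)\le8\gamma s_j^2e^{576K}\le k.\tag{9}$$

Consider tables $\mathsf C$ with $k$ columns and one row for each small mechanism. In a *reference table*, all entries of row $i$ are independent runs of $M_i(S)$. In a *planted table*, we instead put $Z_i$ in position $\sigma_i$ of row $i$, where the $\sigma_i$ are independent and uniform. Adjoin a planted table to the real execution, using fresh coins.

Given $(X,\tau)$, the planted pair $(\mathsf C,\sigma)$ has density $\ell_1=\prod_ih_i(Z_i)$ with respect to a reference table and an independent uniform $\sigma$. The planted table alone has density
$$D(\mathsf C)=\prod_i\frac1k\sum_{l=1}^kh_i(\mathsf C_{il})$$
with respect to a reference table. By (9),
$$\mathbb E_{\rm planted}[D]=\mathbb E_{\rm reference}[D^2]=\prod_i\Big(1+\frac{e^{d_i}-1}{k}\Big)\le e.\tag{10}$$
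This step is where we use the independence of the mechanisms within a round.

**Step 2: guessing the next answer from the table.** Write $\Xi=(S,\tau,\mathsf C)$. Let $\mathbb B$ be the experiment in which $(X,\tau)$ has its real law and $\mathsf C$ is a reference table. For each $a\le q_{j+1}$, define a randomized guess $G_a(\Xi)\in\Sigma^{j+1}$ as follows.

* Complete $S$ to an array $\tilde X$ by drawing the missing block from the prior law of $U$ given $S$.
* Form $\tilde Z$ by choosing a uniform entry from each row of $\mathsf C$.
* Form $\tilde W$ by running the large mechanisms on $\tilde X^a$.
* Output $Q_{j+1,a}(\tilde X^a,(\tau,\tilde Z,\tilde W))$.

Different levels are independent under the prior, so $G_a$ uses only $(S^a,\tau,\mathsf C)$. We claim that for every set $E$,
$$\Pr[\mathcal V,\ (\Xi,Y_{\le j+1})\in E]\le e^{\Phi/4}\Pr_{\mathbb B}[(\Xi,G_a(\Xi))\in E]+\eta_{j+1}+2\eta.\tag{11}$$

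Let $\ell_2$ be the density of the law of $U$ given $(S,\tau)$ with respect to its law given $S$. If $p(\tau\mid X)$ denotes the density of the transcript, Bayes' rule gives
$$\ell_2=\frac{p(\tau\mid X)}{\mathbb E_{\tilde X\mid S}\,p(\tau\mid\tilde X)}.$$
By (1) with $\alpha=1$, both $\ell_1$ and $\ell_2$ have expectation at most $e^{8\gamma s_j^2}$ in the real execution. For $\ell_2$ this also uses the convexity of $u\mapsto1/u$. Hence the event $\mathcal G$ that both are at most $e^{8\gamma s_j^2}/\eta$ has probability at least $1-2\eta$. This event is determined by $(X,\tau_j)$.

Given $(X,\tau_j)$, the table is independent of the later rounds. We may therefore apply (7) at level $j+1$ to the function
$$(X,\tau_j,y)\mapsto\mathbf 1_{\mathcal G}\cdot\Pr[(\Xi,y)\in E\mid X,\tau_j].$$
This replaces $Y_{\le j+1}$ by $Q_{j+1,a}(X^a,\tau_j)$, at the cost of a factor $e^\Lambda$ and an additive $\eta_{j+1}$.

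The resulting experiment differs from the one on the right of (11) in three conditional laws: that of $U$, that of $(\mathsf C,\sigma)$, and that of $W$. Their density ratios are $\ell_2$, $\ell_1$, and at most $e^{\Phi/16}$ by (8). On $\mathcal G$, the total factor is at most
$$\exp\big(\Lambda+16\gamma s_j^2+2\ln(1/\eta)+\Phi/16\big)\le e^{\Phi/4}.$$
Here (6) gives $16\gamma s_j^2\le\Phi/16$ and $\Lambda+2\ln(1/\eta)\le3\Lambda\le\Phi/8$. This proves (11).

**Step 3: few nodes can be traced.** For a node $v$ of level $j+1$, let
$$w_a(v)=\Pr[\,G_a(\Xi)=(v,y)\text{ for some }y\text{ such that }(v,y)\text{ traces }a\mid\Xi\,].$$
This is a function of $\Xi$, since $S$ contains every block of level $j+1$. Let $\mathcal L_a(\Xi)$ consist of the $N$ nodes of largest weight, or of all nodes if there are fewer than $N$. Let $\zeta_a\le1$ be the total weight of the remaining nodes. We claim that
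$$\mathbb E_{\mathbb B}[\zeta_a]\le e^{(1-\Phi)/2}.\tag{12}$$

Removing fewer than $N$ nodes always leaves weight at least $\zeta_a$. Therefore
$$\zeta_a^N\le\sum_{v_1,\dots,v_N\text{ distinct}}\ \prod_{l=1}^Nw_a(v_l),$$
where the sum is over ordered tuples.

Let $\mathbb B_0$ be the variant of $\mathbb B$ in which $\tau$ is generated from $X^a$ and the table from $S^a$. Under $\mathbb B_0$, condition on $(X^a,\tau,\mathsf C)$. This fixes the law of $G_a$, and the block $X_{j+1,a}$ keeps its prior conditional law. By Lemma 5.1, the weights $w_a(v)$ are then independent, and their means sum to at most $e^{-\Phi}$. Hence $\mathbb E_{\mathbb B_0}[\zeta_a^N]\le e^{-N\Phi}$.

Now apply (1), with $\alpha=1$ and distance at most $2n$, to $\tau$ and to each of the $k$ columns of the table. This gives
$$\mathbb E_{\mathbb B_0}\big[(d\mathbb B/d\mathbb B_0)^2\big]\le e^{8(k+1)\gamma n^2}\le e^N.$$
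By Cauchy–Schwarz and $\zeta_a\le1$, we get $\mathbb E_{\mathbb B}[\zeta_a^N]\le e^{N(1-\Phi)/2}$. Jensen's inequality gives (12).

**Step 4: the new predictor.** Let $\mathcal L=\bigcup_a\mathcal L_a$, a set of at most $nN$ nodes. On $\mathcal V$, the pair $(Y_{\le j},Y_{j+1})$ traces some $a$. For each $a$, apply (11) to the event that the pair traces $a$ at a node outside $\mathcal L_a$. Together with (12), this gives
$$\Pr[\mathcal V,\ Y_{\le j}\notin\mathcal L(\Xi)]\le n\big(e^{1/2-\Phi/4}+\eta_{j+1}+2\eta\big)\le n(\eta_{j+1}+3\eta).$$

Define $Q_{j,a'}(S,\tau)$ to draw a reference table and output a uniform element $\hat Y$ of $\mathcal L(S,\tau,\mathsf C)$. This does not use $U$. By (10), the planted table has $D>e/\eta$ with probability at most $\eta$. So for every set $E$,
$$
\begin{aligned}
\Pr[\mathcal V,\ (X,\tau,Y_{\le j})\in E]
&\le\mathbb E\Big[\mathbf 1_{D\le e/\eta}\sum_{v\in\mathcal L}\mathbf 1_E(X,\tau,v)\Big]+n(\eta_{j+1}+3\eta)+\eta\\
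&\le\frac{enN}{\eta}\Pr[(X,\tau,\hat Y)\in E]+\eta_j.
\end{aligned}
$$
The second line replaces the planted table by a reference table. Since $enN/\eta=e^\Lambda$, this is (7). ∎

*Proof of Theorem 2.* By Lemma 5.2 and downward induction, level $1$ is predictable. The seed is independent of $X$, so by Lemma 5.1 the output of $Q_{1,a}(X^{1,a},\tau_0)$ traces $a$ at the root with probability at most $e^{-\Phi_1}$. On $\mathcal V$, the answer $Y_1$ traces some $a$. Summing (7) over $a$ gives
$$\Pr[\mathcal V]\le ne^{\Lambda-\Phi_1}+n\eta_1<\tfrac14+\tfrac14,$$
which contradicts the assumed success probability. ∎

**Remark.** Theorem 2 also holds if the rounds may contain Gaussian mechanisms for arbitrary statistics of bounded $\ell_2$ sensitivity, each charged its zCDP parameter. Such a mechanism is the average of many independent Gaussian mechanisms with the same total cost. With enough pieces, each has $d_i\le576K$ and can be treated as small in Step 1. The proof uses pure privacy only for this bound and for the large mechanisms.

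## 6 Conclusion and future directions

At a constant privacy level, any task that can be solved under zCDP can be solved by composing exponential mechanisms, up to logarithmic factors in the privacy parameter. This includes algorithms based on $\ell_2$ sensitivity, parallel composition and individual accounting. Conversely, a lower bound for these compositions is a lower bound for all zCDP algorithms, with the same loss. Adaptivity is essential to the equivalence, and the number of rounds needed lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

We have not determined the optimal budget for very small $\rho$, and we do not claim that the exponent $2/3$ is best possible. We conjecture that $\rho_r(n)=n^{-2/(r+1)+o(1)}$ for each fixed $r$. The extra half round in our lower bound comes from the factor $e^{576K}$ in the width of the table. It would also be interesting to find natural classes of mechanisms that can be simulated efficiently, and to prove a hierarchy with short records, since those in our hard task are exponentially long.

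## Appendix A: Deferred proofs from Section 3

*Proof of Corollary 3.1.* We use the notation of Section 4. Let $R_0=\lfloor c'\xi^{-1/3}\rfloor$, where the constant $c'$ is small enough that $\lambda(R_0)\le\beta/4$. The hypothesis $\xi\le c$ ensures $R_0\ge1$. Let $w_0$ be the empty string, and define $p^\pm$ using $\mathcal D_{R_0}(x)$.

Suppose a candidate $\omega$ satisfies
$$t_\omega/p^-(y_\omega)<t_{\omega'}/p^+(y_{\omega'})\qquad\text{for all }\omega'\ne\omega.$$
Then $\omega(z,w_0)=\omega$ for every $z\in\mathcal D_{R_0}(x)$. There is at most one such candidate. By the Mecke formula, one exists with probability
$$\int\!\!\int_0^\infty\exp\Big(-\frac{t\int p^+d\nu}{p^-(y)}\Big)\,dt\,d\nu(y)=\frac{\int p^-d\nu}{\int p^+d\nu}\ge e^{-2\lambda(R_0)}\ge1-\frac\beta2.$$
The first inequality uses Lemma 4.2 and the Cauchy–Schwarz bound $\int p^-d\nu\cdot\int p_x^2/p^-\,d\nu\ge1$.

We can thus omit the first mechanism of Section 4.4. Take $\omega^*=\omega(x,w_0)$, whose value has law $M(x)$, and set
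$$r=\lceil\log_2n\rceil,\qquad R_t=2^tR_0,\qquad\eta=\beta/(4r+2).$$
Run step 2 of the composition for $t=0,\dots,r-1$, followed by step 3. Since $T_{\omega^*}(x)\le1/\eta\le\Theta$ except with probability $\eta$, the same accuracy argument gives error at most $\beta/2+(2r+1)\eta=\beta$. The budget is
$$\sum_{t=0}^{r-1}\frac{100b_{t+1}}{R_t^2}=O\Big(\rho L+\sqrt{\frac{\rho L}{R_0}}+\frac{L}{R_0^2}\Big)=O(L\xi^{2/3}).$$

For the last assertion, modify Lemma 4.1 by adding Laplace or Gaussian noise of scale $R/10$ to $u_i(x,1)$ and comparing the result with $-R/2$. Each bit is still wrong with probability at most $e^{-5}$, and costs $O(1/R^2)$ in zCDP. ∎

*Proof of Corollary 3.2.* The lower bound is Theorem 1 with $\beta=1/4$ and $\kappa$ a small constant.

For the upper bound, let
$$K_0=\big(c_0^{2r+1}n^2/\ln n\big)^{1/(2r+3)},\qquad m=\lfloor n^2/K_0^2\rfloor+1.$$
For $1\le r\le c\ln n$, we have $1\le K_0\le n$, and
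$$\max\{1,n/\sqrt m\}\le K_0<c_0(m/\ln n)^{1/(2r+1)}.$$
By Theorem 2, no $r$-round composition with budget $1$ finds a valid path with probability at least $1/2$ on every dataset. By (3), a $\rho$-zCDP mechanism does so with probability at least $3/4$, where
$$\rho=O(K_0^{-2}\ln^3n)=O(n^{-4/(2r+3)}\ln^4n).$$
That mechanism cannot be $\frac14$-simulated in $r$ rounds with budget $1$. ∎

## Appendix B: Proof of Lemma 5.1

Write $q=q_j$ and consider one coordinate at one node. Let $\xi_1,\dots,\xi_q$ be the signs of the groups, let $y$ be the reported sign, and put
$$\mu=\frac{1}{q+1}\sum_a\xi_a,\qquad e_a=\mu-\frac{\xi_a}{q+1}.$$
Direct expansion gives
$$\sum_a(\xi_a-e_a)=2\mu,\qquad\sum_ae_a(\xi_a-e_a)=3\mu^2-\frac{q(q+2)}{(q+1)^2}.$$
With $z=y\mu$, it follows that
$$\sum_a(y-e_a/2)(\xi_a-e_a)\ge2z-\tfrac32z^2+\tfrac38.$$
Validity and $qs_j\ge n/2$ imply $z\in[-1/8,1]$. The right side is concave in $z$ and exceeds $1/10$ at both endpoints. Summing over the $m$ coordinates and averaging over $a$ proves the first part.

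For the second part, different pairs of a node and a coordinate are independent under the prior, and remain so given $X^{j,a}$. By Laplace's rule of succession, $e_a$ is the conditional mean of $\xi_a$. The inner product defining a trace is therefore a sum of $m$ independent centered terms, each confined to an interval of length at most $3$. Hoeffding's inequality bounds the probability of a trace by
$$\exp\Big(-\frac{2\,(m/(10q))^2}{9m}\Big)=e^{-m/(450q^2)}\le e^{-\Phi_j}.\qquad∎$$
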